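# Bayesian Object Identification: The Error Exponent of Simple Selection

Claude

*Autonomous unpublished manuscript*

One of $b$ observations (the variants) follows a given model, and the task is to find this regular variant. A simple selector scores each variant separately and picks the highest score. Ritter and Gallegos gave conditions under which such a selector is Bayesian. We determine how well the best simple selector performs, whether or not these conditions hold. Suppose that the variants consist of $n$ features, that the $b$-tuples of corresponding features are i.i.d., and that each irregular variant and the regular one have a joint density with respect to a product measure. The dependence between the variants is otherwise arbitrary. Then the optimal error exponent is a minimax of relative entropies over closed chains of couplings. It is also the minimax exponent of all selectors when only the distributions of the regular variant and of the unlabelled group are known. For conditionally exchangeable variants with a positive joint density, simple selection is either Bayesian for all $n$ or worse by an exponential factor. Finally, when all regular–irregular pairs have the same nondegenerate normal distribution, a quadratic score is nearly optimal among all scores, even for dependent features. The constants in this last result depend on the largest canonical correlation but not on the dimension.

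## 1. INTRODUCTION

This paper deals with object identification in the form given to it by Ritter and Gallegos [13]. An object gives rise to $b\ge2$ observations $Z_1,\dots,Z_b$, its variants, which reach us in unknown order. We wish to find the regular variant $Z_1$. The Bayesian selector uses the joint distribution of all variants, and this is rarely available. A *simple selector* evaluates one function $f$ at each variant and chooses the maximum. In [13], $f$ is the density of $Z_1$ with respect to a reference measure.

It is shown in [13] that a suitable simple selector is Bayesian under hypotheses of exchangeability or reversibility, and that sometimes no simple selector is Bayesian. These hypotheses are exact symmetries, and a small change of the model may destroy them. Three questions remain. How small can the error of a simple selector be made in a general model? Which score achieves this? Could a different kind of selector do better without a model of the irregular variants?

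We answer these questions on the exponential scale for objects with many independent features. Let $P_j$ be the joint distribution of one feature of the regular variant and the corresponding feature of variant $j$. Assume that each $P_j$ has a density with respect to a product measure. Our main result, Theorem 3.7, says that the least error probability of a simple selector based on $n$ i.i.d. features has the exponent

$$
\Gamma=\inf_{L\ge1}\ \inf_{Q_0,\dots,Q_{L-1}}\ \max_{0\le i<L}\ \min_{2\le j\le b} D(Q_i\,\|\,P_j). \tag{1}
$$

Here $D$ is relative entropy, and the $Q_i$ are distributions of pairs such that the second marginal of $Q_i$ is the first marginal of $Q_{i+1}$, indices being read modulo $L$. All measurable scores compete. Every exponent below $\Gamma$ is achieved by a score with a fixed finite number of values. Moreover, no selector of any form can guarantee a larger exponent from the distributions of the regular variant and of the unlabelled group alone. In this sense the loss of simple selection is exactly the cost of not knowing the irregular variants.

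Section 2 contains definitions and examples, and Section 3 proves the main result. In Section 4 all $P_j$ are equal. Then (1) becomes a convex problem whose dual yields the reference measure. For conditionally exchangeable variants with a positive density, we deduce that a sufficient condition of [13] is necessary even for optimality of the exponent. Section 5 gives finite-dimensional bounds for normal variants, without independence of the features.

Some special cases have predecessors. For independent variants on a finite alphabet, (1) reduces to a Bhattacharyya exponent known from outlier hypothesis testing; see Li, Nitinawarat, and Veeravalli [11]. Relative entropy under marginal constraints governs zero-rate multiterminal testing [7, 8, 14]. For $b=2$ and a positive distribution on a finite alphabet, $\Gamma$ is the symmetric point of the Han–Kobayashi trade-off for testing $P_2$ against its transpose, and Watanabe [17] showed that additive statistics attain this trade-off. That case involves chains of length two only. When one score has to defeat irregular variants of different kinds, the length cannot be bounded, cf. Example 2.4.2.

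The main step of the proof is Proposition 3.5, which closes an infinite chain of distributions to a finite cycle of random variables at almost no cost. It adapts the device of counting arc lengths used by Huang, Ma, Shapira, Sudakov, and Yuster [9] for Eulerian digraphs. The alternative between recurrence and a decreasing function is in the spirit of Conley [2]. The duality in Proposition 3.6 is of a kind used in minimax classification [4, 5].

*General notation.* The space $E$ is Polish, and $\mathcal P(E)$ is the set of its Borel probability measures with the weak topology. We write $1..b$ for $\{1,\dots,b\}$. For a permutation $\pi$ we put $x_\pi=(x_{\pi(1)},\dots,x_{\pi(b)})$, and $(j,k)$ denotes a transposition. The two marginals of a measure $Q$ on $E^2$ are $Q'$ and $Q''$. We call $Q$ *balanced* if $Q'=Q''$. The total variation norm $\|\cdot\|$ is the $L^1$-norm of the density. Finally, $D(Q\|P)=\int\log(dQ/dP)\,dQ$ if $Q\ll P$, and $D(Q\|P)=\infty$ otherwise.

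## 2. SIMPLE AND MINIMAX SELECTION OF THE REGULAR VARIANT

### 2.1. The Statistical Model

Let $Z=(Z_1,\dots,Z_b)$ be a random element of $E^b$. We observe $X=Z_T$, where the random permutation $T$ is independent of $Z$, and we estimate $H=T^{-1}(1)$. A *score* is a measurable function $f:E\to\mathbb R$. Put

$$
\operatorname{err}_Z(f)=P\Big[f(Z_1)\le\max_{j\ge2}f(Z_j)\Big],\qquad e(Z)=\inf_f\operatorname{err}_Z(f). \tag{2}
$$

Ties count as errors. Breaking them at random reduces the error by a factor of at most two.

The simple selector of [13] is $\operatorname{argmax}_h f^\rho(x_h)q_h$, where $q_h=P[H=h]>0$ and $f^\rho$ is a version of $dP_{Z_1}/d\rho$. The infimum of its error probability over all $\rho$ and all versions lies between $(\min_hq_h)\,e(Z)$ and $e(Z)$. Indeed, if $H$ is a site of least prior probability, the selector fails whenever the event in (2) occurs for $f=f^\rho$. Conversely, given a score $f$, take $\rho=e^{-kf}P_{Z_1}$ and $f^\rho=e^{kf}$, and let $k\to\infty$. The prior thus has no influence on exponents, and we take $T$ to be uniform from now on.

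Let $P_j$ be the distribution of $(Z_1,Z_j)$, $j\in2..b$. Our regularity assumption is the following.

**Condition (D).** There is a $\sigma$-finite measure $\lambda$ on $E$ such that $P_j\ll\lambda\otimes\lambda$ for all $j\in2..b$.

We may take $\lambda$ to be a probability measure. The densities may vanish and may be unbounded. If $E$ is countable, (D) always holds.

The model $Z^{(n)}$ *with $n$ features* consists of $n$ independent copies of $Z$. Its $j$th variant is the vector in $E^n$ formed by the $n$ copies of $Z_j$. One permutation $T$ acts on all features, and $b$ is fixed.

### 2.2. Definition: Minimax Error

A model $\tilde Z$ is *compatible* with $Z$ if $\tilde Z_1\sim Z_1$ and $\tilde Z_T\sim Z_T$. A statistician who knows the distribution of the regular variant and has seen infinitely many unlabelled objects cannot tell compatible models apart.

A (randomized) *selector* is a measurable map $\tau=(\tau_1,\dots,\tau_b)$ from $E^b$ to the probability vectors on $1..b$. The *minimax error* is

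$$
v(Z)=\inf_\tau\ \sup_{\tilde Z\text{ compatible with }Z}\big(1-\mathbb E\,\tau_H(\tilde Z_T)\big).
$$

We write $e_n=e(Z^{(n)})$ and $v_n=v(Z^{(n)})$. Models compatible with $Z^{(n)}$ are not required to have independent features.

### 2.3. Definition: Chains and Cycles

The *cost* of $Q\in\mathcal P(E^2)$ is

$$
c(Q)=\min_{j\in2..b}D(Q\|P_j).
$$

A *chain* is a finite or infinite sequence $Q_0,Q_1,\dots$ in $\mathcal P(E^2)$ with $Q_i''=Q_{i+1}'$. Its cost is $\sup_ic(Q_i)$. A chain $Q_0,\dots,Q_{L-1}$ is *closed* if $Q_{L-1}''=Q_0'$. Thus the number $\Gamma\in[0,\infty]$ in (1) is the infimum of the costs of closed chains.

A *random cycle* is a finite family of jointly distributed $E$-valued variables $Y_0,\dots,Y_L$, $L\ge1$, with $Y_L=Y_0$. The distributions of the pairs $(Y_i,Y_{i+1})$ form a closed chain, whose cost is called the cost of the cycle. A closed chain returns to its start only in distribution, whereas a random cycle returns pointwise.

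### 2.4. Examples

*2.4.1. Independent variants.* Let the $Z_j\sim\mu_j$ be independent. Then

$$
D(Q\|P_j)\ge D(Q'\|\mu_1)+D(Q''\|\mu_j),
$$

with equality for product measures $Q$. Average this inequality along a closed chain and collect the two terms containing the same marginal. Comparing with chains of length one, we find

$$
\Gamma=\min_{j\ge2}\inf_\alpha\big(D(\alpha\|\mu_1)+D(\alpha\|\mu_j)\big)=\min_{j\ge2}\Big(-2\log\int\sqrt{d\mu_1\,d\mu_j}\Big).
$$

The $j$th term is Chernoff's exponent [1] for deciding between $T=\mathrm{id}$ and $T=(1,j)$. Hence, by Theorem 3.7, simple selectors reach the Bayesian exponent here.

Product reference measures $\rho^{\otimes n}$ need not do so. Let $Z_1,Z_2,Z_3$ be Bernoulli variables with parameters $\frac12,\frac14,\frac34$. Then $\Gamma>0$. But an additive score $\sum_ku(x_k)$ is a monotone function of the number of ones, so its error tends to $1$.

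*2.4.2. Long chains.* Let $b=3$, $L\ge2$, and $E=\{0,\dots,L-1,*\}$. Let $Z_1$ be uniform on $0..(L-1)$, and put

$$
(Z_2,Z_3)=\begin{cases}(Z_1+1,\,*),&Z_1<L-1,\\ (*,\,0),&Z_1=L-1.\end{cases}
$$

No marginal of a closed chain of finite cost charges $*$. Each member of such a chain is therefore either carried by the pairs $(k,k+1)$ or equal to the point mass at $(L-1,0)$. Members of the first kind raise the mean, so the second kind must occur. Consequently all members are point masses, the length is a multiple of $L$, and $\Gamma=\log L$. Thus the length in (1) cannot be bounded in terms of $b$.

*2.4.3. A singular model.* Let $Z_1$ be uniform on $\mathbb R/\mathbb Z$ and let $Z_2=Z_1+a$ with $a$ irrational, $b=2$. Since $P_2$ is balanced, $\Gamma=0$. However, for $k\in\mathbb N$ the score $-\operatorname{frac}(kx)$ has error $\operatorname{frac}(ka)$, which can be made arbitrarily small. Hence $e_n=0$ for all $n$, and (D) cannot be dropped from Theorem 3.7.

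## 3. THE OPTIMAL ERROR EXPONENT

A cheap random cycle forces every score to err. On the other hand, the absence of cheap infinite chains yields a good score. After proving these two statements we show that, under (D), there is no gap between them.

### 3.1. Notation and Remarks

(a) For $0\le t<\infty$ let $M_t=\{Q\in\mathcal P(E^2):c(Q)\le t\}$. We use two facts from [3, Section 6.2]. First, the level sets of $D(\cdot\|P_j)$ are compact, and hence so is $M_t$. Second, Sanov's theorem states that the empirical measure $\hat Q_n$ of $n$ independent draws from $P_j$ satisfies

$$
\limsup_n\tfrac1n\log P[\hat Q_n\in\mathcal F]\le-\inf_{Q\in\mathcal F}D(Q\|P_j)
$$

for every closed set $\mathcal F\subseteq\mathcal P(E^2)$.

(b) A finite measure on $E^2$ is *cyclic* if, for some $m\ge2$, it is the projection onto the first two coordinates of a measure on $E^m$ that is invariant under the cyclic shift. Cyclic measures are balanced. Finite sums of cyclic measures are cyclic, since tuples of different lengths can be repeated periodically up to a common length.

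### 3.2. Lemma

*If there is a random cycle of cost $t<\infty$, then $\limsup_n-\frac1n\log e_n\le t$.*

*Proof.* Let $Y_0,\dots,Y_L$ be the cycle and $Q_i$ the distribution of $(Y_i,Y_{i+1})$. Choose $j_i$ with $D(Q_i\|P_{j_i})\le t$. Taking $n$ independent copies gives a random cycle in $E^n$ whose consecutive pairs have the distributions $Q_i^{\otimes n}$.

Let $f$ be a score on $E^n$ and $A=\{(x,y):f(x)\le f(y)\}$. Since $f$ cannot decrease strictly all the way around a cycle, $Q_i^{\otimes n}(A)\ge1/L$ for some $i$.

Fix $\varepsilon>0$. By the law of large numbers there is an $n_0$, independent of $f$, such that for all $n\ge n_0$ and all $i$,

$$
Q_i^{\otimes n}\Big[\frac{dQ_i^{\otimes n}}{dP_{j_i}^{\otimes n}}>e^{n(t+\varepsilon)}\Big]\le\frac1{2L}.
$$

For the index found above, it follows that

$$
\operatorname{err}_{Z^{(n)}}(f)\ge P_{j_i}^{\otimes n}(A)\ge\frac1{2L}e^{-n(t+\varepsilon)}.\qquad∎
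$$

### 3.3. Lemma

*Let $0\le t<\infty$ and suppose that there is no infinite chain of cost at most $t$. Then there are $N\in\mathbb N$ and a Borel function $F:\mathcal P(E)\to0..(N-1)$ such that the scores*

$$
f_n(x_1,\dots,x_n)=F\Big(\frac1n\sum_{k=1}^n\delta_{x_k}\Big) \tag{3}
$$

*satisfy $\limsup_n\frac1n\log\operatorname{err}_{Z^{(n)}}(f_n)\le-t$.*

*Proof.* Let $d$ metrize $\mathcal P(E)$. For $N\in\mathbb N$ consider the open relation

$$
G_N=\big\{(\alpha,\beta): d(\alpha,Q')<1/N\text{ and }d(\beta,Q'')<1/N\text{ for some }Q\in M_t\big\}.
$$

Suppose that for every $N$ there is a path of $N$ steps in $G_N$. Then there are $Q_0^N,\dots,Q_{N-1}^N\in M_t$ with

$$
d\big((Q_i^N)'',(Q_{i+1}^N)'\big)<2/N.
$$

By compactness, $Q_i^N$ converges in $M_t$ for each $i$ along a diagonal subsequence. The limits form an infinite chain, contrary to the hypothesis.

Fix, therefore, an $N$ for which no such path exists. Let $F(\alpha)$ be the largest number of steps of a path in $G_N$ starting at $\alpha$. The set $\{F\ge k\}$ is a projection of an open set and hence open. Moreover, $(\alpha,\beta)\in G_N$ implies $F(\alpha)>F(\beta)$.

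The set $\mathcal F=\{Q:(Q',Q'')\notin G_N\}$ is closed and disjoint from $M_t$. If $f_n$ errs, then for some $j$ the empirical measure of the $n$ copies of $(Z_1,Z_j)$ lies in $\mathcal F$. Sanov's theorem completes the proof. ∎

The next lemma says that an almost balanced measure with a density consists mostly of cycles.

### 3.4. Lemma

*Let $\nu\in\mathcal P(E)$, let $R\in\mathcal P(E^2)$ have a density $\varphi$ with respect to $\nu\otimes\nu$, and put $\delta=\|R'-R''\|$. Then, for every $K>0$,*

$$
\sup\{C(E^2):C\le R,\ C\text{ cyclic}\}\ \ge\ 1-\int(\varphi-K)^+\,d(\nu\otimes\nu)-\sqrt{2K\delta}.
$$

*Proof.* Choose successively cyclic measures $C_k\le R-C_1-\dots-C_{k-1}$, each with at least half the supremum of the possible masses. Put $W=R-\sum_kC_k$. Since the masses of the $C_k$ tend to zero, $W$ dominates no nonzero cyclic measure. Also $\|W'-W''\|=\delta$. By 3.1(b), it suffices to bound $W(E^2)$.

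Let $w\le\varphi$ be a finite density of $W$. For $m\ge2$, the measure on $E^m$ with $\nu^{\otimes m}$-density

$$
\min\{w(x_1,x_2),\dots,w(x_{m-1},x_m),w(x_m,x_1)\}
$$

is shift invariant, and its projection is at most $W$. Hence this density vanishes almost everywhere.

Draw $\xi_1,\dots,\xi_N$ independently from $\nu$ and put $w_{kl}=w(\xi_k,\xi_l)$ for $k\ne l$. By what we have just shown, the digraph on $1..N$ with arcs $\{(k,l):w_{kl}>0\}$ is almost surely acyclic. So there is a permutation $\pi$ of $1..N$ with $\pi(k)<\pi(l)$ for every arc $(k,l)$.

The numbers $a_k=\sum_{l\ne k}(w_{lk}-w_{kl})$ sum to zero. Therefore

$$
\sum_{k\ne l}w_{kl}\big(\pi(l)-\pi(k)\big)=\sum_k\Big(\pi(k)-\frac{N+1}2\Big)a_k\le\frac N2\sum_k|a_k|.
$$

Let $s>0$. The arcs with $\pi(l)-\pi(k)>sN$ thus have total weight at most $\sum_k|a_k|/(2s)$. There are at most $sN^2$ other arcs. Hence

$$
\sum_{k\ne l}w_{kl}\le\sum_{k\ne l}(w_{kl}-K)^++KsN^2+\frac1{2s}\sum_k|a_k|. \tag{4}
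$$

The $L^1$ law of large numbers, applied conditionally on $\xi_1$, and dominated convergence give

$$
\frac{\mathbb E|a_1|}N\longrightarrow\int\Big|\int\big(w(y,x)-w(x,y)\big)\,\nu(dy)\Big|\,\nu(dx)=\delta.
$$

Take expectations in (4), divide by $N^2$, and let $N\to\infty$. We obtain

$$
W(E^2)\le\int(\varphi-K)^+\,d(\nu\otimes\nu)+Ks+\frac\delta{2s}.
$$

Taking the infimum over $s$ proves the lemma. ∎

### 3.5. Proposition

*Assume (D). If there is an infinite chain of cost at most $t<\infty$, then for every $\varepsilon>0$ there is a random cycle of cost at most $t+\varepsilon$.*

*Proof.* We first find a chain that is recurrent in total variation. The set $\Omega_t$ of infinite chains with members in $M_t$ is a nonempty closed subset of $M_t^{\mathbb N_0}$. It is thus compact and metrizable, and the left shift maps it continuously into itself. By the Krylov–Bogolyubov theorem, it carries a shift-invariant Borel probability measure [16].

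By (D), all marginals of members of $M_t$ lie in $L^1(\lambda)$, which is separable. For each $k$, cover them by countably many closed total variation balls of radius $1/k$. These balls are weakly closed, hence Borel. By Poincaré's recurrence theorem [16], almost every chain has the following property: whenever $Q_0'$ lies in one of these balls, so does $Q_L'$ for infinitely many $L$. Fix such a chain and write $\alpha_i=Q_i'$. Then

$$
\liminf_{L\to\infty}\|\alpha_L-\alpha_0\|=0. \tag{5}
$$

We next close the chain. Let $Y_0,Y_1,\dots$ be a Markov chain with $(Y_i,Y_{i+1})\sim Q_i$, and let $R_L$ be the distribution of $(Y_0,Y_L)$.

The measure $Q_0\ll\lambda\otimes\lambda$ is carried by the product of the sets on which its two marginal densities are positive. Hence it has a density $q$ with respect to $\alpha_0\otimes\alpha_1$. Put

$$
\eta(K)=\int(q-K)^+\,d(\alpha_0\otimes\alpha_1),\qquad\nu_L=\tfrac12(\alpha_0+\alpha_L).
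$$

Apply the transition kernel from time $1$ to time $L$ to the second coordinate. This maps $Q_0$ to $R_L$, and it maps $\alpha_0\otimes\alpha_1$ to $\alpha_0\otimes\alpha_L\le4\,\nu_L\otimes\nu_L$. Thus $R_L\ll\nu_L\otimes\nu_L$, and $R_L$ is bounded by $4K\,\nu_L\otimes\nu_L$ plus a measure of mass $\eta(K)$. Lemma 3.4, with $4K$ in place of $K$, gives

$$
\sup\{C(E^2):C\le R_L,\ C\text{ cyclic}\}\ge1-\eta(K)-\sqrt{8K\|\alpha_L-\alpha_0\|}.
$$

Note that $\eta(K)$ does not depend on $L$. Given $\theta\in(0,1)$, choose first $K$ and then, by (5), $L\ge1$ so that the right side exceeds $1-\theta$. Normalizing a suitable $C$, we obtain a random cycle $U_0,\dots,U_m=U_0$ in which the distribution of each pair $(U_k,U_{k+1})$ is at most $R_L/(1-\theta)$.

Between $U_k$ and $U_{k+1}$ insert $L-1$ points, drawn from the conditional distribution of $(Y_1,\dots,Y_{L-1})$ given $(Y_0,Y_L)=(U_k,U_{k+1})$. The distribution of each resulting stretch is at most $(1-\theta)^{-1}$ times that of $(Y_0,\dots,Y_L)$. We have constructed a random cycle of length $mL$ in which each consecutive pair has a distribution $\tilde Q\le Q_i/(1-\theta)$ for some $i<L$.

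It remains to bound the cost. Write $Q_i=(1-\theta)\tilde Q+\theta\bar Q$ with $\bar Q\in\mathcal P(E^2)$, and choose $j$ with $D(Q_i\|P_j)\le t$. Then

$$
\begin{aligned}
(1-\theta)D(\tilde Q\|P_j)+\theta D(\bar Q\|P_j)
&=D(Q_i\|P_j)+(1-\theta)D(\tilde Q\|Q_i)+\theta D(\bar Q\|Q_i)\\
&\le t-(1-\theta)\log(1-\theta)-\theta\log\theta .
\end{aligned}
$$

This bound depends on neither $i$, $L$, nor $m$. For sufficiently small $\theta$ it gives $c(\tilde Q)\le t+\varepsilon$. ∎

We now compare simple selectors with arbitrary ones. Neither (D) nor independence of features is needed for this.

### 3.6. Proposition

*Let $Z$ be any model.*

(a) *Suppose that a selector has error at most $w$ under all models compatible with $Z$. For every $\varepsilon>0$ there is a score $u$ with $\operatorname{err}_{\tilde Z}(u)\le2w+\varepsilon$ for all compatible $\tilde Z$. In particular, $e(Z)\le2v(Z)$.*

(b) *If $f$ has values in $0..(N-1)$, then $\operatorname{err}_{\tilde Z}(f)\le N\operatorname{err}_Z(f)$ for all compatible $\tilde Z$. In particular, $v(Z)\le N\operatorname{err}_Z(f)$.*

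*Proof.* (a) Let $\tau$ be the selector. Since $T$ is uniform, averaging $\tau$ over all permutations of the sites does not change its error. We may thus assume $\tau_h(x_\pi)=\tau_{\pi(h)}(x)$. Its error under $\tilde Z$ is then $1-\mathbb E\,\tau_1(\tilde Z)$.

Let $\mu$ be the distribution of $Z_T$. The set $\mathcal S$ of all selectors, modulo $\mu$-null sets, is a convex and weak\*-compact subset of $L^\infty(\mu)^b$. For $\sigma\in\mathcal S$ and a bounded score $u$, put

$$
\Phi(\sigma,u)=\mathbb E\,u(Z_1)+\int\sum_h\sigma_h(x)\big(\tau_h(x)-u(x_h)\big)\,\mu(dx).
$$

We claim that $\sup_u\Phi(\sigma,u)\ge1-w$ for every $\sigma$. Draw $X\sim\mu$ and then a site $J$ from $\sigma(X)$. If $X_J$ is not distributed like $Z_1$, the supremum is infinite. Otherwise $\tilde Z=X_{(1,J)}$ is compatible with $Z$, and

$$
\Phi(\sigma,u)=\mathbb E\,\tau_J(X)=\mathbb E\,\tau_1(\tilde Z)\ge1-w.
$$

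The function $\Phi$ is affine and continuous in each argument, bounded scores carrying the supremum norm. Since $\mathcal S$ is compact, Sion's minimax theorem [15] allows us to interchange $\min_\sigma$ and $\sup_u$. So there is a $u$ with $\min_\sigma\Phi(\sigma,u)\ge1-w-\varepsilon/2$.

This minimum equals $\mathbb E\,u(Z_1)-\int m\,d\mu$, where $m(x)=\max_h(u(x_h)-\tau_h(x))$ is a symmetric function. For every compatible $\tilde Z$, the variable $U=u(\tilde Z_1)-m(\tilde Z)$ therefore satisfies

$$
\mathbb E\,U\ge1-w-\varepsilon/2.
$$

Always $U\le\tau_1(\tilde Z)\le1$. If $u(\tilde Z_j)\ge u(\tilde Z_1)$ for some $j\ge2$, then also $U\le\tau_j(\tilde Z)$, whence $U\le\frac12$. Thus $\mathbb E\,U\le1-\frac12\operatorname{err}_{\tilde Z}(u)$, and (a) follows.

(b) An error under $\tilde Z$ means that $\max_hf(\tilde Z_h)-f(\tilde Z_1)\ge1$ or that the maximum is attained at least twice. By compatibility, the first event has probability at most

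$$
\mathbb E\big[\max_hf(\tilde Z_h)-f(\tilde Z_1)\big]=\mathbb E\big[\max_hf(Z_h)-f(Z_1)\big]\le(N-1)\operatorname{err}_Z(f).
$$

The second event is symmetric in the variants. It has the same probability under $Z$, where it implies an error. ∎

### 3.7. Theorem

*Assume (D), and let $\Gamma\in[0,\infty]$ be given by (1).*

(a) *For the model with $n$ i.i.d. features,*

$$
\lim_{n\to\infty}-\frac1n\log e_n=\lim_{n\to\infty}-\frac1n\log v_n=\Gamma .
$$

(b) *For every $0\le t<\Gamma$ there is a Borel function $F$ on $\mathcal P(E)$ with finitely many values, independent of $n$, such that the scores (3) have error at most $e^{-nt+o(n)}$. This bound is uniform over all models compatible with $Z^{(n)}$.*

*Proof.* Let $\Gamma_\infty$ and $\Gamma_{\rm cyc}$ be the infima of the costs of infinite chains and of random cycles, respectively. A random cycle gives a closed chain, and a closed chain can be repeated forever. Hence $\Gamma_\infty\le\Gamma\le\Gamma_{\rm cyc}$. By Proposition 3.5, the three numbers are equal.

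Part (b) now follows from Lemma 3.3 and Proposition 3.6(b). It shows that both lower limits in (a) are at least $\Gamma$. Lemma 3.2 and the inequality $e_n\le2v_n$ show that both upper limits are at most $\Gamma$. ∎

### 3.8. Remark

Independence of the features can be relaxed in the statement about $e_n$. Let the sequence of features be stationary, with (D) holding for a single feature. Suppose that, for all $m$ and $n$, the distribution of $m+n$ consecutive features lies between $C^{-1}$ and $C$ times the product of the distributions of the first $m$ and the last $n$. A stationary Markov chain on a finite set $E^b$ with positive transition probabilities is an example.

Let $\Gamma_m$ be (1) for a block of $m$ features. Then $e_{km}$ is within a factor $C^k$ of the error for $k$ independent blocks. Since $e_n$ is nonincreasing, Theorem 3.7 places the upper and lower limits of $-\frac1n\log e_n$ within $(\log C)/m$ of $\Gamma_m/m$. So the exponent exists and equals $\lim_m\Gamma_m/m$.

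## 4. IRREGULAR VARIANTS OF A SINGLE KIND

In this section we assume $P_2=\dots=P_b$. This is no restriction if $b=2$. It also holds if $Z$ is exchangeable conditional on $Z_1$, that is, if permuting $Z_2,\dots,Z_b$ does not change the distribution of $Z$. In contrast to Example 2.4.1, product reference measures now suffice.

### 4.1. Theorem

*If $P_2=\dots=P_b$, then*

$$
\Gamma=\min_{Q\text{ balanced}}D(Q\|P_2)=\sup_u\Big(-\log\mathbb E\,e^{u(Z_2)-u(Z_1)}\Big), \tag{6}
$$

*where $u$ runs through the bounded continuous functions on $E$. For every $n$, the infimum of the errors of the additive scores $\sum_ku(x_k)$ is at most $(b-1)e^{-n\Gamma}$. Under (D), no sequence of scores has an exponent larger than $\Gamma$.*

*Proof.* A balanced measure is a closed chain of length one. Conversely, the average of the members of a closed chain is balanced, and by convexity its cost does not exceed that of the chain. With the compactness of $M_t$, this proves the first equality.

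Write $w(x,y)=u(y)-u(x)$. For balanced $Q$, Jensen's inequality gives

$$
D(Q\|P_2)\ge\int w\,dQ-\log\int e^w\,dP_2=-\log\int e^w\,dP_2 .
$$

For the reverse inequality let $0\le t<\Gamma$. The set $\{Q''-Q':Q\in M_t\}$ of signed measures is convex and weakly compact, and it does not contain $0$. By the separation theorem, there is a bounded continuous $u$ with $\int w\,dQ\le-1$ on $M_t$.

For $\theta\ge0$ let $Q_\theta$ be the probability measure proportional to $e^{\theta w}P_2$. By continuity there is a $\theta\in[0,t]$ with $D(Q_\theta\|P_2)+\theta=t$. Then $Q_\theta\in M_t$, and

$$
-\log\int e^{\theta w}\,dP_2=D(Q_\theta\|P_2)-\theta\int w\,dQ_\theta\ge t .
$$

This proves (6). By Markov's inequality, the additive score has error at most $(b-1)(\int e^w\,dP_2)^n$. The last assertion follows from Theorem 3.7. ∎

The additive score belongs to the reference measure $\rho^{\otimes n}$ with $\rho=e^{-u}P_{Z_1}$. For finite $E$, the problem (6) is Osborne's problem [12] of equalizing the row and column sums of a matrix by a diagonal similarity. The expectation in (6) is the exponential ranking loss of [6].

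Suppose now that $Z$ is exchangeable conditional on $Z_1$ and has a strictly positive density $p$ with respect to $\lambda^{\otimes b}$. Put $p^*(x)=p(x_{(1,2)})$. By Chernoff's theorem [1], the optimal exponent for deciding between two sites is

$$
-\log\min_{0\le s\le1}\int p^s(p^*)^{1-s}\,d\lambda^{\otimes b}.
$$

It is the same for all pairs of sites, and by symmetry and convexity the minimum is attained at $s=\frac12$. The Bayesian error $e_n^{B}$ is within constant factors of the error for two sites, so its exponent is

$$
\Gamma_B=-\log\int\sqrt{pp^*}\,d\lambda^{\otimes b}<\infty .
$$

### 4.2. Corollary

*Let $Z$ be exchangeable conditional on $Z_1$, with a strictly positive density $p$ with respect to $\lambda^{\otimes b}$. Then exactly one of the following holds.*

(a) *There is a measurable $g>0$ such that $p(x)/g(x_1)$ is a.e. symmetric in $x_1,\dots,x_b$. In this case the score $\sum_k\log g(x_k)$ is Bayesian for every $n$.*

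(b) *We have $\Gamma<\Gamma_B$, and $e_n/e_n^B=\exp\big(n(\Gamma_B-\Gamma)+o(n)\big)$.*

The condition in (a) is that of [13, Corollary 3.7].

*Proof.* Under the condition in (a), the posterior probability of a site is proportional to the product of $g$ over the features at that site. So the stated score is Bayesian, and $e_n\le2e_n^B$ excludes (b). By Theorem 3.7 it remains to show that $\Gamma\le\Gamma_B$, and that equality implies the condition in (a). We take $\lambda$ to be a probability measure.

Let $S$ be the probability measure with density $e^{\Gamma_B}\sqrt{pp^*}$, and put $a=\log(p^*/p)$. The function $a$ is $S$-integrable, since $\sqrt{pp^*}\,|a|\le|p-p^*|$. The transposition $(1,2)$ preserves $S$ and changes the sign of $a$. Hence

$$
\log\frac{dS}{dP_Z}=\Gamma_B+\frac a2,\qquad D(S\|P_Z)=\Gamma_B .
$$

The projection $Q$ of $S$ onto the first two coordinates is symmetric and thus balanced. Therefore

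$$
\Gamma\le D(Q\|P_2)\le D(S\|P_Z)=\Gamma_B .
$$

Assume that equality holds throughout. By the chain rule for relative entropy, $S$ and $P_Z$ have the same conditional distribution given the first two coordinates. So $a$ has a version $a(x_1,x_2)$ that depends on these alone and is antisymmetric, and $\log(dQ/dP_2)=\Gamma_B+a/2$.

Let $q>0$ be the density of $Q$, and put

$$
\Delta(x,y,z)=a(x,y)+a(y,z)+a(z,x).
$$

Let $\chi$ be the measure on $E^3$ with density

$$
\min\{q(x,y),q(y,z),q(z,x)\}\,1_{\{\Delta>0\}} .
$$

Its projection $C$ onto the first two coordinates is cyclic. Both $C$ and its transpose $C^*$ are bounded by $Q$. For $|\varepsilon|<1$, the measure $Q_\varepsilon=Q+\varepsilon(C-C^*)$ is therefore a balanced probability measure, and $D(Q_\varepsilon\|Q)\le\varepsilon^2$. It follows that

$$
\Gamma\le D(Q_\varepsilon\|P_2)\le\varepsilon^2+\Gamma_B+\varepsilon\int a\,dC=\Gamma+\varepsilon^2+\frac\varepsilon3\int\Delta\,d\chi .
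$$

Small negative $\varepsilon$ force $\int\Delta\,d\chi=0$, so $\Delta\le0$ a.e. Interchanging $y$ and $z$ shows that $\Delta=0$ a.e.

By Fubini's theorem there is a $z_0$ with $a(x,y)=a(z_0,y)-a(z_0,x)$ for almost all $(x,y)$. With $g=e^{a(z_0,\cdot)}$ this reads

$$
p^*(x)/g(x_2)=p(x)/g(x_1).
$$

Thus $p(x)/g(x_1)$ is a.e. invariant under $(1,2)$. It is also invariant under the permutations of $2..b$, and together these generate all permutations. ∎

## 5. NORMAL VARIANTS WITH DEPENDENT FEATURES

For normal variants, $\Gamma$ describes the best score already for a single observation, whatever the dependence between its coordinates.

### 5.1. Notation

Throughout this section $E=\mathbb R^d$ and

$$
P_2=\dots=P_b=N\big((m_1,m_2),W\big),\qquad W\text{ positive definite}. \tag{7}
$$

Let $r<1$ be the largest canonical correlation of $Z_1$ and $Z_2$. Let $\Lambda=W^{-1}$ have the diagonal blocks $\Lambda_{11}$ and $\Lambda_{22}$. In canonical coordinates, $\Lambda$ is a direct sum of matrices

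$$
\frac1{1-r_i^2}\begin{pmatrix}1&-r_i\\-r_i&1\end{pmatrix},\qquad0\le r_i\le r.
$$

Hence, in the order of symmetric matrices,

$$
(1-r)\operatorname{diag}(\Lambda_{11},\Lambda_{22})\le\Lambda\le(1+r)\operatorname{diag}(\Lambda_{11},\Lambda_{22}). \tag{8}
$$

Let $\mathcal A$ be the set of symmetric $d\times d$ matrices $A$ for which $\Lambda_A=\Lambda+\operatorname{diag}(A,-A)$ is positive definite.

### 5.2. Lemma

*There is a quadratic function $u(x)=\frac12x^TAx+l^Tx$, $A\in\mathcal A$, such that*

$$
Q(dx,dy)=e^{\Gamma+u(y)-u(x)}P_2(dx,dy)
$$

*is a balanced normal distribution with $D(Q\|P_2)=\Gamma$. Moreover,*

$$
\Gamma=\tfrac12(m_2-m_1)^T\big(\operatorname{Var}(Z_2-Z_1)\big)^{-1}(m_2-m_1)+\tfrac12\max_{A\in\mathcal A}\log\det(W\Lambda_A). \tag{9}
$$

*Proof.* The set $\mathcal A$ is open and contains $0$. It is bounded, since $-\Lambda_{11}<A<\Lambda_{22}$. As $\log\det\Lambda_A$ tends to $-\infty$ at the boundary, it has a maximizer $A\in\mathcal A$. The vanishing of the derivative says that the two diagonal blocks of $V=\Lambda_A^{-1}$ agree.

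For any $l$, the probability measure $Q=e^{\gamma+u(y)-u(x)}P_2$, with normalizing constant $\gamma$, is normal with covariance $V$. The $Q$-mean of $y-x$ is an affine function of $l$ with the invertible linear part $\operatorname{Var}_Q(y-x)$. Choose $l$ so that this mean is zero. Then $Q$ is balanced.

Any balanced $\tilde Q$ with $D(\tilde Q\|P_2)<\infty$ has finite second moments. Therefore $D(\tilde Q\|P_2)=D(\tilde Q\|Q)+\gamma$. By (6), $\gamma=\Gamma=D(Q\|P_2)$.

Let $z$ be the difference of the means of $Q$ and $P_2$. Since $\operatorname{tr}(\Lambda V)=\operatorname{tr}(\Lambda_AV)=2d$, we have

$$
D(Q\|P_2)=\tfrac12z^T\Lambda z+\tfrac12\log\det(W\Lambda_A).
$$

By optimality of $Q$, the vector $z=(z_1,z_2)$ minimizes $z^T\Lambda z$ subject to $z_2-z_1=m_1-m_2$. This least squares problem gives the first term of (9). ∎

The next lemma shows that balancing cannot make the two variants almost perfectly correlated, however large $d$ is.

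### 5.3. Lemma

*Let $V$ be the covariance matrix of $Q$ and $s$ its largest canonical correlation. Then $1-s\ge(1-r)^2/4$, and all eigenvalues of $V\Lambda$ are at most $8/(1-r)^2$.*

*Proof.* Applying the same invertible affine map to both variants, we may assume that the marginals of $Q$ are standard normal. Then

$$
V=\begin{pmatrix}I&S^T\\S&I\end{pmatrix},
$$

where $S$ has operator norm $s<1$. Writing $M[x,y]$ for the quadratic form of $M$ at $(x,y)$, we have

$$
\begin{aligned}
\Lambda_A[x,y]&=|x|^2+(y-Sx)^T(I-SS^T)^{-1}(y-Sx)\\
&=|y|^2+(x-S^Ty)^T(I-S^TS)^{-1}(x-S^Ty).
\end{aligned}\tag{10}
$$

The matrices $\Lambda$ and $\Lambda_A$ have the same sum of diagonal blocks, namely

$$
G=\Lambda_{11}+\Lambda_{22}=(I-S^TS)^{-1}+(I-SS^T)^{-1}.
$$

Let $x_0$ be a unit vector. For $k\ge0$ put $x_k=S^kx_0$ and $x_{-k}=(S^T)^kx_0$. Define

$$
N_\pm=\sum_{k\ge0}|x_{\pm k}|^2,\qquad N=N_++N_-,\qquad\Sigma=\sum_{k\in\mathbb Z}x_k^TGx_k .
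$$

In the following sum the terms containing $A$ telescope. So (10) and (8) give

$$
N=\sum_{k\in\mathbb Z}\Lambda_A[x_k,x_{k+1}]=\sum_{k\in\mathbb Z}\Lambda[x_k,x_{k+1}]\ge(1-r)\Sigma. \tag{11}
$$

On the other hand, $\sum_{k\ge0}x_k^T(I-S^TS)x_k=|x_0|^2=1$. The Cauchy–Schwarz inequality yields

$$
\sum_{k\ge0}x_k^T(I-S^TS)^{-1}x_k\ge N_+^2 .
$$

The same argument applies to $k\le0$ with $I-SS^T$. Hence $\Sigma\ge N_+^2+N_-^2\ge N^2/2$. Together with (11), this gives $\Sigma\le2/(1-r)^2$. Since $x_0^TGx_0\le\Sigma$, we conclude that

$$
G\le\frac2{(1-r)^2}\,I .
$$

In particular $1-s^2\ge(1-r)^2/2$, which implies the first claim. By (8) we also have $\Lambda\le4(1-r)^{-2}I$. As $V\le2I$, the second claim follows. ∎

### 5.4. Theorem

*Assume (7). Let $\Gamma$ be given by (9) and let $u$ be the quadratic score of Lemma 5.2. Then, in every dimension $d$,*

$$
\frac{(1-r)^2}{32}\exp\Big(-\Gamma-\frac{23\sqrt\Gamma}{(1-r)^2}\Big)\ \le\ e(Z)\ \le\ \operatorname{err}_Z(u)\ \le\ (b-1)\,e^{-\Gamma}.
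$$

*Proof.* The upper bound follows from Markov's inequality and $\mathbb E\,e^{u(Z_j)-u(Z_1)}=e^{-\Gamma}$.

Let $f$ be any score and $t$ a median of $f$ under $Q'=Q''$. Under a normal distribution, the correlation of square integrable functions of two subvectors is at most their largest canonical correlation in absolute value [10]. The events $\{f(x)\le t\}$ and $\{f(y)\ge t\}$ have $Q$-probability at least $\frac12$, and their indicators have variance at most $\frac14$. By Lemma 5.3,

$$
Q[f(x)\le f(y)]\ge\frac14-\frac s4\ge\frac{(1-r)^2}{16}. \tag{12}
$$

Put $\ell=\log(dQ/dP_2)$. Choose affine coordinates $\xi_1,\dots,\xi_{2d}$ in which $Q$ is standard normal and $P_2=\bigotimes_iN(\mu_i,1/a_i)$. The $a_i$ are the eigenvalues of $V\Lambda$, so $a_i\le K:=8/(1-r)^2$. We have

$$
\ell=\tfrac12\sum_i\big(a_i(\xi_i-\mu_i)^2-\xi_i^2-\log a_i\big),
$$

and hence

$$
\Gamma=\mathbb E_Q\ell=\tfrac12\sum_i\big(a_i-1-\log a_i+a_i\mu_i^2\big),\qquad
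\operatorname{Var}_Q\ell=\sum_i\big(\tfrac12(a_i-1)^2+a_i^2\mu_i^2\big).
$$

For $a>0$,

$$
a-1-\log a=\int_1^a\frac{z-1}z\,dz\ge\frac{(a-1)^2}{2\max(a,1)}.
$$

It follows that $\operatorname{Var}_Q\ell\le2K\Gamma=16\Gamma/(1-r)^2$.

Put $h=23\sqrt\Gamma/(1-r)^2$. If $\Gamma>0$, Chebyshev's inequality gives

$$
Q[\ell>\Gamma+h]\le\frac{16(1-r)^2}{529}\le\frac{(1-r)^2}{32}.
$$

If $\Gamma=0$, then $\ell=0$ and the same bound holds. Combining it with (12), we obtain

$$
\operatorname{err}_Z(f)\ge P_2[f(x)\le f(y)]\ge e^{-\Gamma-h}\,Q\big[f(x)\le f(y),\ \ell\le\Gamma+h\big]\ge\frac{(1-r)^2}{32}e^{-\Gamma-h}.\qquad∎
$$

### 5.5. Discussion

(a) For fixed $b$ and $r$ bounded away from $1$, Theorem 5.4 gives

$$
-\log e(Z)=\Gamma+O(1+\sqrt\Gamma),
$$

uniformly in the dimension. The matrix identities required in [13, Corollary 4.5] are not assumed. By Proposition 3.6(a), half the lower bound is also a lower bound for the minimax error of all selectors.

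(b) In [13, Example 2.4.1], two univariate variants have means $0$ and $m>0$, unit variances, and correlation $k$. Lemma 5.2 gives

$$
\Gamma=\frac{m^2}{4(1-k)},\qquad u(x)=-\frac{mx}{2(1-k)}.
$$

The reference measure $e^{-u}P_{Z_1}$ is proportional to a normal distribution with unit variance and positive mean. This is the family found to be optimal there.

(c) The gap to the Bayesian selector can be arbitrarily large. Let $b=2$, let $d$ be even, and let $J$ be orthogonal with $J^T=-J$. For independent standard normal vectors $Z_1$ and $\xi$ and $0<r<1$, put

$$
Z_2=m+rJZ_1+\sqrt{1-r^2}\,\xi .
$$

Then $A=0$ and $\operatorname{Var}(Z_2-Z_1)=2I$, so $\Gamma=|m|^2/4$. For fixed $r$ and $|m|$, every simple selector therefore has an error bounded away from zero as $d\to\infty$.

On the other hand, the covariance matrices of $(Z_1,Z_2)$ and $(Z_2,Z_1)$ have determinant $(1-r^2)^d$ and average $I$. By the Bhattacharyya bound, the Bayesian error is at most $(1-r^2)^{d/2}$.

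(d) Some dependence on $r$ in Theorem 5.4 is unavoidable. In (c), take $d=2$ and $m=0$, and replace $J$ by the rotation through a small angle $\vartheta>0$. Then $\Gamma=0$, while the error of the score $-\arg x$, with $\arg x\in[0,2\pi)$, tends to $\vartheta/(2\pi)$ as $r\to1$.

## REFERENCES

1. H. Chernoff, A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations, *Ann. Math. Statist.* **23** (1952), 493–507.
2. C. Conley, "Isolated Invariant Sets and the Morse Index," Amer. Math. Soc., Providence, 1978.
3. A. Dembo and O. Zeitouni, "Large Deviations Techniques and Applications," 2nd ed., Springer, New York, 1998.
4. F. Farnia and D. Tse, A minimax approach to supervised learning, *Adv. Neural Inform. Process. Systems* **29** (2016).
5. R. Fathony, A. Liu, K. Asif, and B. Ziebart, Adversarial multiclass classification: A risk minimization perspective, *Adv. Neural Inform. Process. Systems* **29** (2016).
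6. Y. Freund, R. Iyer, R. E. Schapire, and Y. Singer, An efficient boosting algorithm for combining preferences, *J. Mach. Learn. Res.* **4** (2003), 933–969.
7. T. S. Han and S. Amari, Statistical inference under multiterminal data compression, *IEEE Trans. Inform. Theory* **44** (1998), 2300–2324.
8. T. S. Han and K. Kobayashi, Exponential-type error probabilities for multiterminal hypothesis testing, *IEEE Trans. Inform. Theory* **35** (1989), 2–14.
9. H. Huang, J. Ma, A. Shapira, B. Sudakov, and R. Yuster, Large feedback arc sets, high minimum degree subgraphs, and long cycles in Eulerian digraphs, *Combin. Probab. Comput.* **22** (2013), 859–873.
10. A. N. Kolmogorov and Yu. A. Rozanov, On strong mixing conditions for stationary Gaussian processes, *Theory Probab. Appl.* **5** (1960), 204–208.
11. Y. Li, S. Nitinawarat, and V. V. Veeravalli, Universal outlier hypothesis testing, *IEEE Trans. Inform. Theory* **60** (2014), 4066–4082.
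12. E. E. Osborne, On pre-conditioning of matrices, *J. Assoc. Comput. Mach.* **7** (1960), 338–345.
13. G. Ritter and M. T. Gallegos, Bayesian object identification: Variants, *J. Multivariate Anal.* **81** (2002), 301–334.
14. H. M. H. Shalaby and A. Papamarcou, Multiterminal detection with zero-rate data compression, *IEEE Trans. Inform. Theory* **38** (1992), 254–267.
15. M. Sion, On general minimax theorems, *Pacific J. Math.* **8** (1958), 171–176.
16. P. Walters, "An Introduction to Ergodic Theory," Springer, New York, 1982.
17. S. Watanabe, Neyman–Pearson test for zero-rate multiterminal hypothesis testing, *IEEE Trans. Inform. Theory* **64** (2018), 4923–4939.
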